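# A Short Convergence Proof for Anarchic Federated Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** In anarchic federated learning, workers with different data decide for themselves when to report and how many local steps to run. The main convergence theorem of Yang, Zhang, Khanduri and Liu (2022) bounds the average squared gradient norm of their algorithm AFA-CD under arbitrary arrivals and bounded delay. We prove this theorem in under a page, using smoothness, Cauchy–Schwarz and orthogonality of the noise. One negative term in the descent inequality cancels both delay and local drift, so there is no recursion to solve. One of the three learning-rate conditions becomes unnecessary, and no constant gets worse. We also show that the two companion bounds, for uniform arrivals and for the cross-silo algorithm, are false as stated, and we prove corrected versions by the same argument.

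## 1. Introduction

Federated learning (FL) trains one model on data held by many workers, which are rarely available at the same time and rarely equally fast. Yang, Zhang, Khanduri and Liu (2022), henceforth YZKL, proposed Anarchic Federated Learning (AFL), in which each worker sets its own timing and its own number of local steps. Their main convergence result, YZKL Theorem 2, concerns the cross-device algorithm AFA-CD. It shows that, whichever workers arrive, the average squared gradient norm falls to the level of the data heterogeneity, with linear speedup.

The original proof uses two lemmas and six nested error terms. It bounds the drift of a local model by unrolling a recursion. That bound contains the global gradient at an outdated model, which must then be summed again over the delays. This step requires a learning-rate condition that couples the delay to the number of local steps. Two questions arise: *1) Can the recursion and the outdated gradients be avoided? 2) Can this be done without weakening the theorem, even in its constants?*

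Both answers are yes. Our contributions are as follows.

- We give a short, self-contained proof of a statement that implies YZKL Theorem 2 term by term (Theorem 1 and Corollary 1). The coupling condition disappears, and the heterogeneity term drops from more than $6\sigma_G^2$ to $3\sigma_G^2$.
- As a complement, we give counterexamples to YZKL Theorem 3 (uniform arrivals) and YZKL Theorem 4 (the cross-silo algorithm AFA-CS). A change of variable in our proof gives corrected versions of both.

Section 2 discusses earlier work, Section 3 fixes the model, Section 4 states the results, and Section 5 concludes. The entire proof of the main theorem is Appendix A.1. Appendices B and C concern only the companion results.

## 2. Related Work

**1) Analyses of Asynchronous FL:** YZKL take their drift recursion from Reddi et al. (2021). Nguyen et al. (2022) analyze the closely related FedBuff algorithm under a bounded-gradient assumption. Toghani and Uribe (2022) remove that assumption for uniform arrivals and a common number of local steps, again through a drift recursion.

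Other analyses cover different settings. Stich and Karimireddy (2019) treat delays and local steps separately for identical data, using virtual iterates. Mishchenko et al. (2022) and Koloskova et al. (2022) obtain sharper dependence on the delays, but without local steps. Tyurin and Sivtsov (2025) give a compact joint treatment of delays and local steps, for identical data and a single learning rate.

**2) Sources of the Technique:** The closest argument is that of Zhou and Cong (2018) for synchronous local SGD with identical data. They keep the squared norms of the individual local gradients in the descent inequality and use them to absorb the drift. Wang and Joshi (2018) likewise expand the inner product worker by worker. Absorbing the delay into a negative squared norm appears in Lian et al. (2015), and YZKL do this too.

For the companion results, the role of sampling variance in synchronous FL is known (Jhunjhunwala et al., 2022). Wang et al. (2024) point out that stored gradients are correlated with the current model, and we use their remedy in Appendix B.3.

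**3) Key Differences from Related Works:** The individual inequalities below are standard. Our observation is that the negative term of Zhou and Cong can pay for drift and delay together, with heterogeneous data and unequal local steps, within the learning rates that YZKL allow. The resulting proof has no drift recursion, no outdated global gradients, no virtual iterates and no bound on the gradients.

## 3. Anarchic Federated Learning

**1) The Model:** The objective is $f=\frac1M\sum_{i=1}^M f_i$ on $\mathbb R^d$. It is bounded below by $f_*$, and $f_0=f(x_0)$.

In round $t=0,\dots,T-1$, the server uses one new update from each worker in a set $\mathcal M_t$ of size $m$. Worker $i\in\mathcal M_t$ started from a model that is $\tau_{t,i}\le\min\{t,\tau\}$ rounds old and ran $K_{t,i}\ge1$ local steps. We call these sets, delays and step counts the *schedule*. AFA-CD is

$$
\begin{aligned}
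y_{t,i,0}&=x_{t-\tau_{t,i}}, & y_{t,i,k+1}&=y_{t,i,k}-\eta_L\, g_{t,i,k},\\
G_t&=\frac1m\sum_{i\in\mathcal M_t}\frac1{K_{t,i}}\sum_{k=0}^{K_{t,i}-1}g_{t,i,k},\qquad & x_{t+1}&=x_t-\gamma\, G_t .
\end{aligned}\tag{1}
$$

Here $g_{t,i,k}=v_{t,i,k}+n_{t,i,k}$ is a stochastic gradient, with true gradient $v_{t,i,k}=\nabla f_i(y_{t,i,k})$ and noise $n_{t,i,k}$.

The server step is $\gamma=\eta\eta_L$, as in the proofs of YZKL. Their pseudocode writes $\eta$ in this place. Our theorems treat $\gamma>0$ and $\eta_L>0$ as free parameters, so they cover either convention.

**2) Assumptions:** We use the assumptions of YZKL, with the conditioning written out. Order the samples lexicographically in $(t,i,k)$. The *past* of sample $(t,i,k)$ consists of all earlier samples and the schedule of rounds $0,\dots,t$. It determines $x_t$ and $y_{t,i,k}$.

**Assumption 1** (Smoothness). Every $\nabla f_i$ is $L$-Lipschitz, with $L>0$.

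**Assumption 2** (Unbiasedness). $\mathbb E[n_{t,i,k}\mid\text{past}]=0$.

**Assumption 3** (Bounded variances). $\mathbb E[\|n_{t,i,k}\|^2\mid\text{past}]\le\sigma_L^2$, and $\|\nabla f_i(x)-\nabla f(x)\|\le\sigma_G$ for all $i$ and $x$.

This covers the setting in which YZKL argue: fresh independent samples, and an arbitrary schedule that does not depend on them. It also lets the schedule of round $t$ depend on $x_0,\dots,x_t$.

**3) Averaging Notation:** Given a run, pick $t$ uniformly from $\{0,\dots,T-1\}$, then $i$ uniformly from $\mathcal M_t$, then $k$ uniformly from $\{0,\dots,K_{t,i}-1\}$. Write $\bar{\mathbb E}$ for the expectation over both the run and this index. Thus

$$
\bar{\mathbb E}\|\nabla f(x_t)\|^2=\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(x_t)\|^2 .
$$

Under $\bar{\mathbb E}$ we drop the subscripts $t,i$ and write $K,y_k,v_k,n_k$. A bar on a vector denotes its average over $(i,k)$ within a round, so $G_t=\bar v_t+\bar n_t$. Our bounds are expressed through

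$$
D=\frac{2(f_0-f_*)}{\gamma T},\qquad
\nu=\frac{\sigma_L^2}{m}\,\bar{\mathbb E}\Big[\frac1K\Big],\qquad
\delta=\eta_L^2L^2\sigma_L^2\,\bar{\mathbb E}[K-1].
$$

For a given schedule, $\bar{\mathbb E}[1/K]$, $\bar{\mathbb E}[K]$ and $\bar{\mathbb E}[K^2]$ are the time averages of what YZKL call $1/K_t$, $\bar K_t$ and $\hat K_t^2$.

## 4. Convergence of the Anarchic Federated Averaging (AFA) Algorithms

### 4.1 AFA-CD in the Cross-Device Setting

**1) General Arrivals:** The following is our main result (proof in Appendix A.1).

**Theorem 1** (AFA-CD with General Arrivals). *Let Assumptions 1–3 hold. Suppose that*

$$
9\,\eta_L^2L^2K_{t,i}(K_{t,i}-1)\le1\quad\text{for all }t,i,\tag{2}
$$

*and that $\beta:=L\gamma+3\tau^2L^2\gamma^2\le\frac12$. Then*

$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(x_t)\|^2\le D+4\beta\nu+3\delta+3\sigma_G^2 .
$$

The original theorem and its rate follow by comparing constants (Appendix A.2).

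**Corollary 1** (YZKL Theorem 2). *Let Assumptions 1–3 hold. Suppose that, for all $t,i$,*

$$
6\eta_L^2(2K_{t,i}^2-3K_{t,i}+1)L^2\le1,\qquad
180\eta_L^2K_{t,i}^2L^2\tau<1,\qquad
2L\eta\eta_L+6\tau^2L^2\eta^2\eta_L^2\le1 .
$$

*Then*

$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(x_t)\|^2\le\frac{4(f_0-f_*)}{\eta\eta_LT}+4\big(\alpha_L\sigma_L^2+\alpha_G\sigma_G^2\big),
$$

*where*

$$
\alpha_L=\frac{L\eta\eta_L+3\tau^2L^2\eta^2\eta_L^2}{m}\,\bar{\mathbb E}\Big[\frac1K\Big]+\frac{15}{2}\eta_L^2L^2\,\bar{\mathbb E}[K],\qquad
\alpha_G=\frac32+45\eta_L^2L^2\,\bar{\mathbb E}[K^2].
$$

*The second of the three conditions can be omitted.*

**Corollary 2** (Linear Speedup). *Let Assumptions 1–3 hold with $K_{t,i}=K$, $\eta_L=1/\sqrt T$ and $\eta=\sqrt{mK}$. If $T\ge9L^2\max\{K^2,\,mK(\tau+1)^2\}$, then*

$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(x_t)\|^2\le\frac{2(f_0-f_*)+4L\sigma_L^2}{\sqrt{mKT}}+\frac{3L^2\sigma_L^2(4\tau^2+K-1)}{T}+3\sigma_G^2 .
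$$

**Remark 1.** The saving comes from the order of two operations. YZKL first average the local gradients and then apply the identity $2\langle a,v\rangle=\|a\|^2+\|v\|^2-\|a-v\|^2$. This produces a negative multiple of $\|\bar v_t\|^2$, which controls the motion of the server. It cannot control the motion of the workers, because their gradients may cancel in the average, so the drift needs a separate analysis.

Applying the identity before averaging produces the larger quantity $V=\bar{\mathbb E}\|v_k\|^2$, which controls both motions. The server uses at most $\frac23V$ and the workers at most $\frac13V$.

**Remark 2.** Theorem 1 includes the synchronous case $\tau=0$. Corollary 2 has $K/T$ where YZKL have $K^2/T$. A term of order $\sigma_G^2$ is unavoidable by YZKL Theorem 1, since a single worker may supply every update.

**2) Uniform Arrivals:** Now let $M\ge2$. Suppose that, given the schedule and samples of the earlier rounds, $\mathcal M_t$ is a uniformly random $m$-subset of the workers. Put

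$$
\rho=\frac{M-m}{m(M-1)},\qquad \varepsilon=3\delta+2\eta_L^2L^2\sigma_G^2\,\bar{\mathbb E}[K^2].
$$

The constant error term then disappears (proof in Appendix B).

**Theorem 2** (AFA-CD with Uniform Arrivals). *Let Assumptions 1–3 and (2) hold, and let $\beta':=L\gamma+2\tau^2L^2\gamma^2\le\frac12$. Under uniform arrivals,*

$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(x_t)\|^2\le D+4\beta'(\nu+\rho\sigma_G^2)+\varepsilon .
$$

**Remark 3.** The hypotheses of YZKL Theorem 3 imply these. Every term above is at most its counterpart there, except for the sampling term $4\beta'\rho\sigma_G^2$, which has no counterpart. Without such a term the statement is false (Appendix C.1).

### 4.2 AFA-CS in the Cross-Silo Setting

**1) The Algorithm:** In AFA-CS the server stores the latest update of every worker and averages all $M$ of them. This is (1) with $\mathcal M_t=\{1,\dots,M\}$, where $(t,i)$ now denotes the update of worker $i$ held in memory in round $t$. The same update may therefore appear in several rounds, and $\tau$ bounds its total age. We use the notation above with $m=M$.

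We fix the schedule and fill the memory in round $0$ with updates computed from $x_0$. Each update uses fresh independent samples. Assumptions 2 and 3 apply to each sample once, when it is drawn.

**2) Convergence Analysis:** Reuse of samples adds one term to the argument (proof in Appendix B).

**Theorem 3** (AFA-CS). *In this setting, let Assumptions 1–3 and (2) hold, and let $\beta'':=(1+\tau)L\gamma+2\tau^2L^2\gamma^2\le\frac12$. Then*

$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(x_t)\|^2\le D+5\beta''\nu+\varepsilon .
$$

**Remark 4.** For constant $K$, $\eta_L=1/\sqrt T$ and $\gamma=\sqrt{MK/((1+\tau)T)}$, the leading term has order $\sqrt{(1+\tau)/(MKT)}$. For $K=1$ this agrees with the rate of Wang et al. (2024). YZKL Theorem 4 has no delay factor in its leading noise term, and it is false in that form (Appendix C.2).

## 5. Conclusions

The main convergence theorem for anarchic federated averaging follows from one descent inequality and three direct estimates, provided the inner product is expanded before the local gradients are averaged. This proof also removes a learning-rate condition and improves the constants. It extends to uniform arrivals and to server-side memory, where it supplies the terms missing from the published bounds.

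## References

- Jhunjhunwala, D., Sharma, P., Nagarkatti, A., and Joshi, G. FedVARP: Tackling the variance due to partial client participation in federated learning. *UAI*, 2022. arXiv:2207.14130.
- Koloskova, A., Stich, S. U., and Jaggi, M. Sharper convergence guarantees for asynchronous SGD for distributed and federated learning. *NeurIPS*, 2022. arXiv:2206.08307.
- Lian, X., Huang, Y., Li, Y., and Liu, J. Asynchronous parallel stochastic gradient for nonconvex optimization. *NeurIPS*, 2015.
- Mishchenko, K., Bach, F., Even, M., and Woodworth, B. Asynchronous SGD beats minibatch SGD under arbitrary delays. *NeurIPS*, 2022. arXiv:2206.07638.
- Nguyen, J., et al. Federated learning with buffered asynchronous aggregation. *AISTATS*, 2022. arXiv:2106.06639.
- Reddi, S., et al. Adaptive federated optimization. *ICLR*, 2021.
- Stich, S. U., and Karimireddy, S. P. The error-feedback framework: Better rates for SGD with delayed gradients and compressed communication. arXiv:1909.05350, 2019.
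- Toghani, M. T., and Uribe, C. A. Unbounded gradients in federated learning with buffered asynchronous aggregation. arXiv:2210.01161, 2022.
- Tyurin, A., and Sivtsov, D. Birch SGD: A tree graph framework for local and asynchronous SGD methods. arXiv:2505.09218, 2025.
- Wang, J., and Joshi, G. Cooperative SGD: A unified framework for the design and analysis of communication-efficient SGD algorithms. arXiv:1808.07576, 2018.
- Wang, X., Sun, Y., Wai, H.-T., and Zhang, J. Dual-delayed asynchronous SGD for arbitrarily heterogeneous data. arXiv:2405.16966, 2024.
- Yang, H., Zhang, X., Khanduri, P., and Liu, J. Anarchic federated learning. *ICML*, PMLR 162:25331–25363, 2022. arXiv:2108.09875.
- Zhou, F., and Cong, G. On the convergence properties of a $K$-step averaging stochastic gradient descent algorithm for nonconvex optimization. *IJCAI*, 2018. arXiv:1708.01012.

---

# Appendix

## A. Proofs for General Arrivals

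### A.1 Proof of Theorem 1

Let $V=\bar{\mathbb E}\|v_k\|^2$ and $S=\bar{\mathbb E}\|G_t\|^2$. Both are finite, because (2) bounds the number of steps and each step preserves square integrability. By Assumptions 2 and 3 the noises are martingale differences, hence orthogonal, and so

$$
\bar{\mathbb E}\langle\nabla f(x_t),\bar n_t\rangle=0,\qquad
\bar{\mathbb E}\|\bar n_t\|^2\le\nu,\qquad
\bar{\mathbb E}\Big\|\sum_{j<k}n_j\Big\|^2\le\sigma_L^2\,\bar{\mathbb E}[k].\tag{3}
$$

*Descent.* Smoothness gives $f(x_{t+1})\le f(x_t)-\gamma\langle\nabla f(x_t),G_t\rangle+\frac{L\gamma^2}{2}\|G_t\|^2$. Summing over $t$ and taking expectations,

$$
2\,\bar{\mathbb E}\langle\nabla f(x_t),G_t\rangle\le D+L\gamma S.\tag{4}
$$

By (3), the left side equals

$$
2\,\bar{\mathbb E}\langle\nabla f(x_t),v_k\rangle=\bar{\mathbb E}\|\nabla f(x_t)\|^2+V-\bar{\mathbb E}\|\nabla f(x_t)-v_k\|^2 .
$$

Since $v_k=\nabla f_i(y_k)$, we have $\|\nabla f(x_t)-v_k\|\le\sigma_G+L\|x_t-y_0\|+L\|y_0-y_k\|$. Therefore

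$$
\bar{\mathbb E}\|\nabla f(x_t)\|^2+V\le D+3\sigma_G^2+L\gamma S+3L^2\,\bar{\mathbb E}\|x_t-y_0\|^2+3L^2\,\bar{\mathbb E}\|y_0-y_k\|^2.\tag{5}
$$

*Delay.* At most $\tau$ server steps separate $y_0$ from $x_t$. By Cauchy–Schwarz, $\|x_t-y_0\|^2\le\tau\gamma^2\sum_{s=\max\{0,t-\tau\}}^{t-1}\|G_s\|^2$. Each $s$ occurs for at most $\tau$ values of $t$, so

$$
\bar{\mathbb E}\|x_t-y_0\|^2\le\tau^2\gamma^2S.\tag{6}
$$

*Drift.* We have $y_0-y_k=\eta_L\sum_{j<k}(v_j+n_j)$ and $\|\sum_{j<k}v_j\|^2\le k\sum_{j<K}\|v_j\|^2$. The mean of $k$ over $\{0,\dots,K-1\}$ is $(K-1)/2$. Hence, by (3) and then (2),

$$
\begin{aligned}
L^2\,\bar{\mathbb E}\|y_0-y_k\|^2
&\le2\eta_L^2L^2\,\bar{\mathbb E}\Big[k\sum_{j<K}\|v_j\|^2+k\sigma_L^2\Big]\\
&=\eta_L^2L^2\,\bar{\mathbb E}\big[K(K-1)\|v_k\|^2\big]+\delta\;\le\;\tfrac19V+\delta .
\end{aligned}\tag{7}
$$

*Server step.* Apply $\|a+b\|^2\le\frac43\|a\|^2+4\|b\|^2$ to $G_t=\bar v_t+\bar n_t$. Jensen's inequality and (3) give

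$$
S\le\tfrac43V+4\nu.\tag{8}
$$

Insert (6) and (7) into (5), and then use (8) and $\beta\le\frac12$:

$$
\begin{aligned}
\bar{\mathbb E}\|\nabla f(x_t)\|^2+V
&\le D+3\sigma_G^2+\beta S+\tfrac13V+3\delta\\
&\le D+3\sigma_G^2+4\beta\nu+3\delta+\big(\tfrac23+\tfrac13\big)V .
\end{aligned}
$$

Cancel $V$. ∎

### A.2 Proofs of Corollaries 1 and 2

For every integer $K\ge1$,

$$
6(2K^2-3K+1)-9K(K-1)=3(K-1)(K-2)\ge0 .
$$

So the first condition of Corollary 1 implies (2). Its third condition is exactly $\beta\le\frac12$. Its right-hand side equals

$$
2D+4\beta\nu+30\eta_L^2L^2\sigma_L^2\,\bar{\mathbb E}[K]+\big(6+180\eta_L^2L^2\,\bar{\mathbb E}[K^2]\big)\sigma_G^2,
$$

which dominates the bound of Theorem 1 term by term.

In Corollary 2, $\gamma=\sqrt{mK/T}$. The condition on $T$ gives (2) and $L\gamma\le\frac1{3(\tau+1)}$, so $\beta\le\frac13$. Substitute $\nu=\sigma_L^2/(mK)$ and $\delta=L^2\sigma_L^2(K-1)/T$ into Theorem 1. ∎

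## B. Proofs for Uniform Arrivals and for AFA-CS

### B.1 The Centered Inequality

We move the heterogeneity from the gradient into the noise. Put

$$
b=b_{t,i}=\nabla f_i(x_t)-\nabla f(x_t),\qquad u_j=v_j-b,\qquad U=\bar{\mathbb E}\|u_k\|^2 .
$$

Then $G_t=\bar u_t+\bar b_t+\bar n_t$, and

$$
\nabla f(x_t)-u_k=\nabla f_i(x_t)-\nabla f_i(y_k),\qquad
y_0-y_k=\eta_L\Big(\sum_{j<k}u_j+\sum_{j<k}n_j+kb\Big).
$$

Use (6), and argue as in (7) with three summands in place of two. The mean of $k^2$ is at most $K^2/3$, so

$$
\begin{aligned}
\bar{\mathbb E}\|\nabla f(x_t)-u_k\|^2
&\le2L^2\,\bar{\mathbb E}\|x_t-y_0\|^2+2L^2\,\bar{\mathbb E}\|y_0-y_k\|^2\\
&\le2\tau^2L^2\gamma^2S+6\eta_L^2L^2\,\bar{\mathbb E}\Big[\tfrac{K(K-1)}2\|u_k\|^2+k\sigma_L^2+k^2\sigma_G^2\Big]\\
&\le2\tau^2L^2\gamma^2S+\tfrac13U+\varepsilon .
\end{aligned}
$$

Expanding the inner product in (4) with $u_k$ in place of $v_k$ now gives

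$$
\bar{\mathbb E}\|\nabla f(x_t)\|^2+\tfrac23U\le D+\beta'S+\varepsilon-2\,\bar{\mathbb E}\langle\nabla f(x_t),\bar b_t+\bar n_t\rangle.\tag{9}
$$

As in (8),

$$
S\le\tfrac43U+4\,\bar{\mathbb E}\|\bar b_t+\bar n_t\|^2.\tag{10}
$$

Of the three facts in (3), only the last was used here.

### B.2 Proof of Theorem 2

Given the earlier rounds, the $M$ vectors $b_{t,i}$ are fixed, sum to zero, and have norm at most $\sigma_G$. Their mean $\bar b_t$ over a uniform $m$-subset therefore has expectation zero. By the variance formula for sampling without replacement, its second moment is $\frac{\rho}{M}\sum_i\|b_{t,i}\|^2\le\rho\sigma_G^2$. By Assumption 2, it is orthogonal to $\bar n_t$.

So the inner product in (9) vanishes, and (10) gives $\beta'S\le\frac23U+4\beta'(\nu+\rho\sigma_G^2)$. Cancel $\frac23U$. ∎

### B.3 Proof of Theorem 3

All workers are averaged, so $\bar b_t=0$. List the distinct updates by the index of their starting model, and list the samples within an update by local step. In this order the noises are martingale differences. The updates in memory in any one round are distinct, so the last two facts in (3) still hold.

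The first fact may fail, because $x_t$ can depend on stored noise. Following Wang et al. (2024), compare $x_t$ with $x_r$, where $r=\max\{0,t-\tau\}$. Every update in memory in round $t$ started from a model of index at least $r$, so $\mathbb E\langle\nabla f(x_r),\bar n_t\rangle=0$. The proof of (6) also gives $\bar{\mathbb E}\|x_t-x_r\|^2\le\tau^2\gamma^2S$. Hence

$$
-2\,\bar{\mathbb E}\langle\nabla f(x_t),\bar n_t\rangle
=2\,\bar{\mathbb E}\langle\nabla f(x_r)-\nabla f(x_t),\bar n_t\rangle
\le2\tau L\gamma\sqrt{S\nu}\le\tau L\gamma(S+\nu).
$$

The right side of (9) is thus at most $D+\beta''S+\tau L\gamma\nu+\varepsilon$. By (10) and $\tau L\gamma\le\beta''\le\frac12$, this is at most $D+\frac23U+5\beta''\nu+\varepsilon$. Cancel $\frac23U$. ∎

## C. Discussion: Why the Companion Bounds Need Correction

### C.1 Uniform Arrivals

YZKL Theorem 3 assumes the first condition of Corollary 1, together with $L\gamma+\tau^2L^2\gamma^2\le\frac1{2M}$ and $120L^2\hat K_t^2\eta_L^2\tau<1$. It asserts the bound

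$$
2D+4\beta'\nu+20\eta_L^2L^2\sigma_L^2\,\bar{\mathbb E}[K]+120\eta_L^2L^2\sigma_G^2\,\bar{\mathbb E}[K^2].
$$

Take $M=2$, $m=K=1$, $\tau=0$, and $f_{1,2}(x)=\frac12(x\pm1)^2$ with exact gradients. Then $L=\sigma_G=1$, $\sigma_L=0$ and $\nabla f(x)=x$. Start at the minimizer $x_0=0$, with $\eta_L=\frac1{100}$ and $\gamma=\frac14$. All the hypotheses hold, and the asserted bound is $0.012$.

However, $x_{t+1}=\frac34x_t\pm\frac14$ with an independent fair sign. So $\mathbb E x_t^2\ge\frac1{16}$ for all $t\ge1$. For every $T\ge2$, the average squared gradient is therefore at least $\frac1{32}>0.012$.

The original proof uses $\sum_{i\ne j}\|z_i-z_j\|^2\le2(M-1)\sum_i\|z_i\|^2$, which fails for nonzero vectors that sum to zero.

### C.2 The Cross-Silo Algorithm

Take $M>256$, $f_i(x)=\frac12x^2$ for all $i$, $x_0=0$ and $K=1$, with independent fair signs as noise. Then $L=\sigma_L=1$ and $\sigma_G=0$. After round $0$, the workers report in cyclic order, one per round, each using the current model. Thus $\tau=M-1$. Let $\gamma=\eta_L=M^{-2}$.

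For this instance the hypotheses of YZKL Theorem 4 follow from $(\gamma\tau^2+\frac12)\gamma\le\frac14$ and $30\eta_L^2\tau\le\frac14$, both of which hold. Its conclusion implies, for every $T$,

$$
\frac1T\sum_{t<T}\mathbb E x_t^2\le\frac4M\big(5\eta_L^2+2\gamma^2\tau^2+\gamma\big)\le\frac{16\gamma}{M}.\tag{11}
$$

For a square-integrable random sequence $z$, put $|z|=\limsup_T\big(\frac1T\sum_{t<T}\mathbb E z_t^2\big)^{1/2}$. This quantity is invariant under shifts and satisfies the triangle inequality. For $t\ge M$ we have $\bar v_t=\frac1M\sum_{j<M}x_{t-j}$, so $|\bar v|\le|x|$. Summing $W=2M^2$ consecutive server steps gives

$$
x_{t+W}-x_t+\gamma\sum_{s=t}^{t+W-1}\bar v_s=-\gamma\sum_{s=t}^{t+W-1}\bar n_s .
$$

As a sequence in $t$, the left side has size at most $(2+\gamma W)|x|=4|x|$.

On the right, for $t\ge1$, each sign drawn in rounds $t,\dots,t+W-M$ appears $M$ times with weight $1/M$. There are at least $M^2$ such signs, so the right side has second moment at least $\gamma^2M^2=\gamma$. Hence $|x|^2\ge\gamma/16$. Since $M>256$, this contradicts (11).

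The original proof treats the stored noise as uncorrelated with $x_t$.
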